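\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\nk}{n_{\mathrm{KRR}}}
\newcommand{\nm}{n_{\mathrm{minimax}}}

\title{Sub-Optimality of the Neural Tangent Kernel by Rotation Averaging:\\
An Elementary Proof of the Gap and Its Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganguli and Constantinescu compare neural tangent kernel (NTK) regression on the circle with minimax learning of depth-$L$, width-$w$ ReLU networks of variation norm at most $R$. For a target concentrated at frequency $k^\star$, their main theorem bounds the ratio of the two sample complexities from below by a multiple of $(k^\star)^2/(L^2w^2R^2)$, up to a logarithm. It specifies no range for the accuracy $\epsilon$. We give an elementary, self-contained proof of this inequality, for every admissible target and every $\epsilon$ below an explicit threshold. The kernel side is an average over rotations followed by Cauchy--Schwarz, and the network side is a rounding of the weights. A threshold is necessary: with a tuned ridge, the inequality is false if read uniformly in $\epsilon$. Indeed, at noise level $\sigma\asymp R$, NTK regression learns the depth-$L$ sawtooth from $\Theta(\sigma^2 2^L\epsilon^{-8/3})$ samples. At fixed accuracy the gap is still exponential, with base $2$ in place of $4$.
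\end{abstract}

\section{Introduction}

A wide network trained in the lazy regime performs kernel regression with its neural tangent kernel \cite{jacot}. On the circle, this kernel penalizes the first derivative. A deep network, however, can oscillate exponentially often with very few weights \cite{telgarsky}. The kernel should therefore need far more data on such targets than an estimator that knows the architecture.

Ganguli and Constantinescu \cite{gc} quantify this. Let $f^\star$ lie in the architecture class $\Cc_{L,w,R}$ and carry a fraction $\delta$ of its Fourier mass at frequency $k^\star$. For the NTK of depth $D\ge2$, their main result (Theorem~6 there) is
\begin{equation}\label{eq:gc}
\frac{\nk(f^\star;\epsilon)}{\nm(\epsilon)}\;\gtrsim\;
\frac{\delta\,(k^\star)^2\,\|f^\star\|^2}{D^2L^2w^2R^2\,\log(\cdot)} .
\end{equation}
Their argument takes the numerator from a minimax lower bound over a ball of the reproducing kernel Hilbert space (RKHS). It takes the denominator from the VC dimension of ReLU networks, by way of Rademacher complexity, contraction and a fast-rate bound.

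\paragraph{Two readings of the inequality.} No range of $\epsilon$ accompanies \eqref{eq:gc}. It may be read as holding for all sufficiently small $\epsilon$, or as holding uniformly, in particular for fixed $\epsilon$ as $L\to\infty$. We prove the first reading in full. We do not prove the second, because it is false when the ridge may be tuned. The argument in \cite{gc} settles neither, since a worst-case bound over a ball does not bound the risk at a given member of the ball.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{An elementary proof of the gap} (Theorem~\ref{thm:gap}). We obtain \eqref{eq:gc} at each individual target, with an absolute constant and an explicit range of $\epsilon$. It follows from a bound that is stronger in that range and remains valid at constant accuracy.
\item \textbf{The exact order for the sawtooth} (Corollary~\ref{cor:saw} and Proposition~\ref{prop:sharp}). It shows that the restriction on $\epsilon$ cannot be dropped. This part is not needed for the proof of the gap.
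\end{enumerate}

\paragraph{What is new.} We examine the estimator directly. Its mean is a Fourier multiplier $(m_j)$, and its risk is at least
\[
\sum_j|1-m_j|^2|\hat f^\star(j)|^2+\frac{\sigma^2}{n}\sum_j|m_j|^2 .
\]
One normal equation bounds $m_j$ on both sides. A ridge small enough to pass frequency $k^\star$ then passes many low frequencies as well, and each costs order $\sigma^2/n$ in variance. The proof of Theorem~\ref{thm:gap} uses no testing bound, concentration inequality or VC theory, and no lemma of \cite{gc}.

\paragraph{Roadmap.} Section~\ref{sec:related} credits earlier work and Section~\ref{sec:setup} gives the definitions. Sections~\ref{sec:minimax} and~\ref{sec:gap} bound the denominator and the numerator. Section~\ref{sec:sharp} treats sharpness and Section~\ref{sec:disc} the limitations. The supplement verifies the known NTK eigenvalue decay and proves the upper bound used for sharpness.

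\section{Related Work}\label{sec:related}

\paragraph{The gap and its ingredients.} The question, the class and \eqref{eq:gc} are from \cite{gc}, and we know of no other proof. The sawtooth is Telgarsky's \cite{telgarsky}. The deep variation norm, and its control of Lipschitz constants, are due to Parhi and Nowak \cite{pn}. The NTK spectrum was computed in \cite{basri,bm,bb}.

\paragraph{Risk of kernel regression.} Our $m_j$ are the eigenmode learnabilities of Simon et al.\ \cite{simon}. Under a universality ansatz, they express bias and variance through these numbers. Lemmas~\ref{lem:sym} and~\ref{lem:mult} are rigorous inequalities of the same shape. Symmetry is an established source of lower bounds at a fixed target \cite{ab}, and \eqref{eq:sampling} below is a simple sampling inequality of the kind used in scattered-data approximation \cite{wr}.

The power $\epsilon^{-5/2}$ that we obtain is the saturation rate of ridge regression, proved asymptotically by Li, Zhang and Lin \cite{lzl}. The closest finite-sample work is by Sanz-Alonso \cite{sa}, who also bounds the variance by counting retained low frequencies. His risk characterization is a worst case over a class, for quasi-uniform designs. Here the target is fixed and the design is i.i.d.

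\paragraph{Upper bounds.} Covering a network class by discretizing its weights is standard \cite{sh,ob}. The exponential-moment analysis of least squares over a finite set goes back at least to Barron \cite{barron}. Lemma~\ref{lem:upper} is a one-dimensional version of the effective-dimension bound of \cite{cdv}.

\section{Setup}\label{sec:setup}

The circle carries the probability measure $d\theta/2\pi$, with $L^2$ norm $\|\cdot\|$. (Using $d\theta$, as in \cite{gc}, rescales norms and $\epsilon$ by $\sqrt{2\pi}$.) Put $e_j(\theta)=e^{\mathrm ij\theta}$, $\hat f(j)=\langle f,e_j\rangle$ and $\rho(z)=\max\{0,z\}$.

\paragraph{The kernel.} The bias-augmented depth-$D$ NTK has the form $\sum_j\mu_je_j(\theta-\theta')$. Multiplying a kernel by a constant only reparametrizes the ridge, so we write its eigenvalue decay as
\begin{equation}\label{eq:eig}
\alpha\le\mu_j\max(1,j^2)\le1\qquad(j\in\Z),
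\end{equation}
with $\alpha=\alpha(D)>0$. This is also the background fact on which \cite{gc} rests, and Supplement~\ref{app:spec} checks it directly. We use nothing else about the kernel. Its RKHS $\Hc$ is the Sobolev space $H^1$, and $\|u\|_\Hc^2=\sum_j|\hat u(j)|^2/\mu_j$ dominates both $\|u\|^2$ and $\|u'\|^2$.

\paragraph{The architecture class.} A \emph{layer} is a map $F:\R^p\to\R^q$, with $p,q\le w$, of the form
\[
F(x)=\sum_{k=1}^w v_k\,\rho(\omega_k\cdot x-b_k)+Ax+c .
\]
Its variation norm \cite{pn}, with $\mathbf e_i$ the coordinate vectors, is
\[
r(F)=\sum_k|v_k|_1|\omega_k|_2+|F(0)|_1+\sum_{i\le p}|F(\mathbf e_i)-F(0)|_1 .
\]
The scalar layers displayed in \cite{gc} are the case $p=q=1$.

\begin{definition}
$\Cc_{L,w,R}$ consists of the real functions $f(\theta)=F_L\circ\dots\circ F_1(z(\theta))$ with $\sum_\ell r(F_\ell)\le R$ and $\|f\|_\infty\le R$. Here $z$ is a fixed measurable map from the circle to $[0,2]$, such as $\theta/\pi$ on $[0,2\pi)$ or $|\theta|/\pi$ on $[-\pi,\pi)$.
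\end{definition}

\paragraph{The sawtooth.} Let $\tau(z)=2\rho(z)-4\rho(z-\frac12)$ and $g_L(\theta)=\tau^{\circ L}(|\theta|/\pi)$. As $r(\tau)=6$, we have $g_L\in\Cc_{L,2,6L}$. It is a triangle wave with $2^L$ periods, so its nonzero Fourier coefficients are
\begin{equation}\label{eq:saw}
\hat g_L(0)=\tfrac12,\qquad \hat g_L(\pm l2^L)=-\frac{2}{\pi^2l^2}\quad(l\ge1\text{ odd}).
\end{equation}
(The base frequency is given as $2^{L-1}$ in \cite{gc}. This affects only constants.)

\paragraph{Estimators and sample complexity.} The data are $y_i=f^\star(\theta_i)+\xi_i$, $i\le n$, with $\theta_i$ uniform and $\xi_i\sim N(0,\sigma^2)$, all independent. We assume $0<\sigma\lesssim R$, which includes the normalization $\sigma\asymp R$ of \cite{gc}. Write $\langle u,v\rangle_n=\frac1n\sum_iu(\theta_i)\overline{v(\theta_i)}$, and likewise for vectors of labels. Kernel ridge regression (KRR) returns the minimizer $\tilde f\in\Hc$ of $\|y-\tilde f\|_n^2+\lambda\|\tilde f\|_\Hc^2$. It is linear in $y$, complex labels included, and satisfies
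\begin{equation}\label{eq:normal}
\langle y-\tilde f,v\rangle_n=\lambda\langle\tilde f,v\rangle_\Hc\qquad(v\in\Hc).
\end{equation}
For $\lambda=0$ we take the interpolant of least norm.

Let $\nk(f^\star;\epsilon)$ be the least $n\ge1$ for which some deterministic $\lambda\ge0$ gives $\E\|\tilde f-f^\star\|^2\le\epsilon^2$. The ridge may depend on $f^\star$. Let $\nm(\epsilon)$ be the least $n\ge1$ for which a single estimator has risk at most $\epsilon^2$ throughout $\Cc_{L,w,R}$. Finally, set
\[
c_0=\sqrt\alpha/88,\qquad \Lambda=\log(2+R+Lw/\epsilon).
\]
The factor $\Lambda$ is the $\log(\cdot)$ of \eqref{eq:gc}. For $\epsilon\le\frac12\min(1,R^2)$ it is $O(\log(LwR/\epsilon))$, the logarithm that results from the minimax upper bound stated in \cite{gc}.

\paragraph{Overview of the argument.} We show that $\nm\lesssim L^2w^2R^2\Lambda/\epsilon^2$. We then show that a coefficient of size $a$ at frequency $k^\star$ forces $\nk\gtrsim c_0\sigma^2k^\star a^{1/2}\epsilon^{-5/2}$. The theorem is the quotient of these bounds.

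\section{The Minimax Upper Bound by Rounding}\label{sec:minimax}

\begin{proposition}[Cost of learning the class]\label{prop:mm}
For $0<\epsilon\le R$, we have $\nm(\epsilon)\lesssim L^2w^2R^2\Lambda/\epsilon^2$.
\end{proposition}

\begin{proof}
We build a finite net of the class and run least squares on it.

\emph{Step 1: the parameters are bounded.} Pad the intermediate dimensions to $w$ with zeros, absorb constant neurons into $c$, and rescale so that $|\omega_k|_2=1$. Every difference quotient of a layer in direction $\mathbf e_i$ has the form $A\mathbf e_i+\sum_kt_k\omega_{k,i}v_k$ with $t_k\in[0,1]$. Two vectors of this form differ by at most $\sum_k|v_k|_1$ in $\ell^1$, and one of them is $F(\mathbf e_i)-F(0)$. So all of them, including $A\mathbf e_i$, have norm at most $r(F)$.

Thus $F$ is $r(F)$-Lipschitz in $\ell^1$, and $1+|F(x)|_1\le(1+R)(1+|x|_1)$. Every layer therefore receives inputs with $|x|_1\le B:=3(1+R)^L$. Write
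\[
F(x)=F(0)+Ax+\sum_kv_k\big[\rho(\omega_k\cdot x-b_k)-\rho(-b_k)\big].
\]
For $|x|_1\le B$, clipping $b_k$ to $[-B,B]$ does not change the bracket. On this ball, a layer is thus described by at most $5w^2$ numbers in $[-B,B]$.

\emph{Step 2: rounding.} If two such descriptions differ by at most $h$ in each entry, the layers differ on the ball by at most
\[
wh+whB+w^2hB+R(B+2)h\le5w^2B^2h .
\]
Given two networks of the class that are this close in every layer, exchange their layers one at a time, starting from the input. The later layers amplify each change by at most $B$, so the outputs differ by at most $5Lw^2B^3h$. Choose $h$ to make this $\epsilon/4$. Cut the parameter cube into cells of side at most $h$, and keep one member of the class from each occupied cell. This gives an $\epsilon/4$-net $\Nc\subset\Cc_{L,w,R}$ with
\[
\log|\Nc|\le5Lw^2\log\lceil2B/h\rceil\lesssim L^2w^2\Lambda .
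\]

\emph{Step 3: least squares on the net.} Let $\tilde g\in\Nc$ minimize the squared error on the sample. Equivalently, it minimizes $Z_g=\sum_i[d(\theta_i)^2-2\xi_id(\theta_i)]$, where $d=g-f^\star$. Put $s=1/(4\sigma^2+4R^2)$. Using $|d|\le2R$ and $e^{-x}\le1-x/2$ on $[0,1]$, we have for one observation
\[
\E e^{-s(d^2-2\xi d)}=\E e^{-s(1-2s\sigma^2)d^2}\le\E e^{-sd^2/2}\le1-\tfrac s4\|d\|^2\le e^{-s\|d\|^2/4}.
\]
Hence $\E\exp\big(s[\frac n4\|g-f^\star\|^2-Z_g]\big)\le1$ for each $g$. Summing over $\Nc$ and applying Jensen's inequality gives
\[
\tfrac n4\,\E\|\tilde g-f^\star\|^2\le\E Z_{\tilde g}+s^{-1}\log|\Nc| .
\]
Since $\E Z_{\tilde g}\le\min_g\E Z_g\le n\epsilon^2/16$, the risk is at most $\epsilon^2/4+16(\sigma^2+R^2)\log|\Nc|/n$. The claim follows.
\end{proof}

\begin{remark}[A variant of the class]
One could let the norm bound be met by a different, wider representation of $f$. Step~3 needs only an $L^2$ net and $\|f\|_\infty\le R$, so two published facts cover that variant. ReLU networks with $W$ weights and $L$ layers have pseudo-dimension $V=O(WL\log W)$ \cite{bhlm}. A $[0,1]$-valued class of pseudo-dimension $V$ has $\eta$-packing number at most $e(V+1)(2e/\eta)^V$ in $L^1$ of any probability measure \cite{haussler}. With $W=O(Lw^2)$ and $\|d\|^2\le2R\|d\|_{L^1}$, the proposition holds with $\log(2Lw)\log(2R/\epsilon)$ in place of $\Lambda$.
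\end{remark}

\section{Sub-Optimality of the NTK by Rotation Averaging}\label{sec:gap}

Fix $n$ and $\lambda$. By linearity, $\tilde f=\sum_iy_i\psi_i$, where the functions $\psi_i$ depend only on the design. Define
\[
m_j=\E\sum_ie_j(\theta_i)\,\hat\psi_i(j).
\]
This is the expected $j$th coefficient of the fit to noiseless samples of $e_j$.

\begin{lemma}[Risk of a multiplier]\label{lem:sym}
For every bounded measurable $f^\star$,
\begin{equation}\label{eq:risk}
\E\|\tilde f-f^\star\|^2\ge\sum_j|1-m_j|^2|\hat f^\star(j)|^2+\frac{\sigma^2}n\sum_j|m_j|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the risk is finite. By Parseval and averaging over the noise, it equals
\[
\sum_j\E\Big|\sum_if^\star(\theta_i)\hat\psi_i(j)-\hat f^\star(j)\Big|^2+\sigma^2\sum_j\E\sum_i|\hat\psi_i(j)|^2 .
\]
Rotating the design by $\varphi$ preserves its law and replaces $\psi_i$ by $\psi_i(\cdot-\varphi)$. Averaging over $\varphi$,
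\[
\E\sum_if^\star(\theta_i)\hat\psi_i(j)
=\E\sum_i\hat\psi_i(j)\int f^\star(\theta_i+\varphi)e^{-\mathrm ij\varphi}\frac{d\varphi}{2\pi}
=m_j\hat f^\star(j).
\]
Jensen's inequality now bounds the first sum. For the second, Cauchy--Schwarz gives $|m_j|^2\le n\,\E\sum_i|\hat\psi_i(j)|^2$.
\end{proof}

\begin{lemma}[KRR is a low-pass filter]\label{lem:mult}
Each $m_j$ is real, and
\[
\frac{\lambda}{\lambda+\mu_j}\;\le\;1-m_j\;\le\;\frac{2\lambda+24\pi^2/n^2}{\mu_j}.
\]
\end{lemma}

\begin{proof}
Let $u=e_j-\sum_ie_j(\theta_i)\psi_i$ be the residual of the fit to $e_j$. Put $\beta=\hat u(j)$, so that $\E\beta=1-m_j$. For $\lambda>0$, define the inner product $[u,v]=\lambda^{-1}\langle u,v\rangle_n+\langle u,v\rangle_\Hc$. Then \eqref{eq:normal} says $[u,v]=\langle e_j,v\rangle_\Hc$. Taking $v=u$ and $v=e_j$ shows that $\beta\ge0$ and
\[
[u,u]=\beta/\mu_j,\qquad[u,e_j]=1/\mu_j .
\]

\emph{Lower bound.} Since $[e_j,e_j]=1/\lambda+1/\mu_j$, Cauchy--Schwarz gives $\beta\ge\lambda/(\lambda+\mu_j)$.

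\emph{Upper bound.} Let $I_i$ be the arc from $\theta_i$ to the next design point, and let $\Delta_i$ be its normalized length. On $I_i$ we have $|u|\le|u(\theta_i)|+2\pi\Delta_i^{1/2}\|u'1_{I_i}\|$. Integrate, sum over $i$ and apply Cauchy--Schwarz:
\begin{equation}\label{eq:sampling}
\beta\le\|u\|_{L^1}\le\sum_i\Big(\Delta_i|u(\theta_i)|+2\pi\Delta_i^{3/2}\|u'1_{I_i}\|\Big)\le\sqrt{Q\,[u,u]},
\end{equation}
where $Q=\sum_i(n\lambda\Delta_i^2+4\pi^2\Delta_i^3)$. As $[u,u]=\beta/\mu_j$, this gives $\beta\le Q/\mu_j$. From $\Pr(\Delta_i>x)=(1-x)^{n-1}$ we get $\E\Delta_i^2\le2/n^2$ and $\E\Delta_i^3\le6/n^3$. Hence $\E Q\le2\lambda+24\pi^2/n^2$.

For $\lambda=0$, the residual vanishes on the design and is $\Hc$-orthogonal to the fit. So $\beta/\mu_j=\|u\|_\Hc^2\ge0$, and \eqref{eq:sampling} holds with $\|u\|_\Hc^2$ in place of $[u,u]$.
\end{proof}

\begin{proposition}[Cost of a bandwidth]\label{prop:band}
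Let $f^\star$ be bounded and measurable, and let $0<\epsilon<\sqrt{c_0}\,\sigma$. If $K>0$ satisfies
\begin{equation}\label{eq:K}
\sum_j\min(1,j^4/K^4)\,|\hat f^\star(j)|^2\ge4\epsilon^2,
\end{equation}
then $\nk(f^\star;\epsilon)\ge c_0\sigma^2K/\epsilon^2$.
\end{proposition}

\begin{proof}
Suppose that $n$ and $\lambda$ give risk at most $\epsilon^2$.

\emph{Step 1: small bias forces a small ridge.} If $\lambda>K^{-2}$, then Lemma~\ref{lem:mult} and \eqref{eq:eig} give $1-m_j>\frac12\min(1,j^2/K^2)$ for all $j$. The first sum in \eqref{eq:risk} would then exceed $\epsilon^2$. So $\lambda\le K^{-2}$. The same sum shows that at least one $m_j$ is $\ge\frac12$, because \eqref{eq:K} implies $\|f^\star\|\ge2\epsilon$.

\emph{Step 2: a small ridge admits noise.} Put $J=\sqrt\alpha\min(K,n)/22$. For $1\le|j|\le J$, Lemma~\ref{lem:mult} gives
\[
1-m_j\le\frac{(2+24\pi^2)\,j^2}{\alpha\min(K,n)^2}\le\frac{239}{484}<\frac12 .
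\]
So at least $\max(1,2\lfloor J\rfloor)\ge J$ of the $m_j$ are $\ge\frac12$. The second sum in \eqref{eq:risk} yields
\[
\epsilon^2\ge\frac{\sigma^2J}{4n}=c_0\sigma^2\min(K/n,1).
\]
Since $\epsilon^2<c_0\sigma^2$, the minimum is $K/n$.
\end{proof}

\begin{theorem}[Sample-complexity gap]\label{thm:gap}
Let $D\ge2$ and $k^\star\ge1$. Let $f^\star\in\Cc_{L,w,R}$ satisfy $|\hat f^\star(k^\star)|\ge a:=\sqrt\delta\,\|f^\star\|>0$. For every $0<\epsilon<\min(a/2,\sqrt{c_0}\,\sigma)$,
\begin{equation}\label{eq:all}
\frac{\nk(f^\star;\epsilon)}{\nm(\epsilon)}\;\gtrsim\;\frac{c_0\sigma^2k^\star\sqrt{a/\epsilon}}{L^2w^2R^2\Lambda}.
\end{equation}
If also $\epsilon\le c_0^2D^4\sigma^4/(a^3(k^\star)^2)$, then
\[
\frac{\nk(f^\star;\epsilon)}{\nm(\epsilon)}\;\gtrsim\;\frac{\delta\,(k^\star)^2\|f^\star\|^2}{D^2L^2w^2R^2\Lambda},
\]
which is \eqref{eq:gc}. The implied constants depend only on the constant in $\sigma\lesssim R$.
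\end{theorem}

\begin{proof}
Take $K=k^\star\sqrt{a/(2\epsilon)}\ge k^\star$. The term $j=k^\star$ alone gives \eqref{eq:K}. Dividing Proposition~\ref{prop:band} by Proposition~\ref{prop:mm}, which applies since $\epsilon\le a\le R$, gives \eqref{eq:all}. The additional condition on $\epsilon$ says exactly that $c_0\sigma^2k^\star\sqrt{a/\epsilon}\ge a^2(k^\star)^2/D^2$.
\end{proof}

\begin{remark}[Ridgeless regression]
Suppose that only $\lambda=0$ is allowed, as in the infinite-time limit of lazy training. Step~2 of Proposition~\ref{prop:band} then applies with $K=\infty$. So $\nk=\infty$ for all $\epsilon<\min(a/2,\sqrt{c_0}\,\sigma)$, and \eqref{eq:gc} needs no further condition. This recovers, for these kernels, the known inconsistency of interpolation in fixed dimension \cite{rz,bbp}.
\end{remark}

For the sawtooth, the higher harmonics improve the power of $\epsilon$.

\begin{corollary}[Sawtooth]\label{cor:saw}
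For $0<\epsilon<\min(1/13,\sqrt{c_0}\,\sigma)$,
\[
\nk(g_L;\epsilon)\gtrsim c_0\sigma^22^L\epsilon^{-8/3},
\]
while $\nm(\epsilon)\lesssim L^4\log(L/\epsilon)/\epsilon^2$ for the class $\Cc_{L,2,6L}$.
\end{corollary}

\begin{proof}
Take $K=2^LM$ with $M=(13\epsilon)^{-2/3}\ge1$. By \eqref{eq:saw}, each odd $l\le M$ contributes $8/(\pi^4M^4)$ to \eqref{eq:K}. There are at least $M/3$ such $l$, and $8/(3\pi^4M^3)\ge4\epsilon^2$. Apply Propositions~\ref{prop:band} and~\ref{prop:mm}.
\end{proof}

\section{Sharpness on the Sawtooth}\label{sec:sharp}

Here $D$ is fixed and $\sigma\asymp R=6L$, as in \cite{gc}. Constants may depend on $D$ and on the constants in $\sigma\asymp R$. We use the following upper bound, proved in Supplement~\ref{app:upper}.

\begin{lemma}[Risk of tuned KRR]\label{lem:upper}
Let $f^\star\in\Hc$ and $0<\lambda\le1$. Put $t_j=\lambda/\mu_j$ and $N=\lceil\lambda^{-1/2}\rceil$. If $n\ge40N\log N$, then
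\[
\E\|\tilde f-f^\star\|^2\lesssim\sum_j\min(t_j,t_j^2)\,|\hat f^\star(j)|^2+\frac{\sigma^2N}{n}.
\]
\end{lemma}

\begin{proposition}[Exact order]\label{prop:sharp}
There is $\epsilon_0>0$, independent of $L$, such that for all $L\ge1$ and $0<\epsilon\le\epsilon_0$,
\[
\nk(g_L;\epsilon)\asymp\sigma^22^L\epsilon^{-8/3}.
\]
\end{proposition}

\begin{proof}
The lower bound is Corollary~\ref{cor:saw}. For the upper bound, take $\lambda=x^24^{-L}$ with $0<x\le1$. By \eqref{eq:eig} and \eqref{eq:saw}, the sum in Lemma~\ref{lem:upper} is
\[
\lesssim x^4+\sum_{l\ge1}\min(x^2/l^2,\,x^4)\lesssim x^3 .
\]
Choose $x=c\epsilon^{2/3}$ with $c$ small, and then $n=\lceil C\sigma^2N/\epsilon^2\rceil$ with $C$ large. The condition on $n$ holds because $\log N\lesssim L+\log(1/\epsilon)\lesssim\sigma^2/\epsilon^2$. The risk is at most $\epsilon^2$, and $N\asymp2^L\epsilon^{-2/3}$.
\end{proof}

\paragraph{The uniform reading is false.} Fix $\epsilon\le\epsilon_0$ and let $L\to\infty$. The left side of \eqref{eq:gc} is at most $\nk(g_L;\epsilon)=O(L^22^L)$. The right side has order $4^L/(L^4\log(\cdot))$. So \eqref{eq:gc} fails, even if $\log(\cdot)$ is replaced by any polynomial in $L$. More precisely, for $\epsilon\le\epsilon_0$, the bound $\nk(g_L;\epsilon)\gtrsim4^L/\epsilon^2$ of \cite[Corollary~8]{gc} holds exactly when $\epsilon\lesssim L^32^{-3L/2}$.

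Passing to the worst case over the RKHS ball does not restore the uniform reading. The sum in Lemma~\ref{lem:upper} is at most $\lambda\|f^\star\|_\Hc^2$, and $\|g_L\|_\Hc\asymp2^L$. With $\lambda=c\epsilon^24^{-L}$, KRR therefore learns the whole ball of radius $\|g_L\|_\Hc$ from $O(\sigma^22^L\epsilon^{-3})$ samples.

\section{Discussion}\label{sec:disc}

The squared RKHS norm of a wave of frequency $k^\star$ has order $(k^\star)^2$, and this determines how small the ridge must be. The sample size is determined by the number of frequencies that such a ridge lets through. At fixed accuracy that number has order $k^\star$, which explains the base $2$.

\paragraph{The minimax lower bound.} Theorem~4 of \cite{gc} also asserts that the minimax risk is $\Omega(Lw^2R^2/n)$ for $n\ge L^2w^2\log(Lw)$. The gap does not use this assertion, and it does not hold in the stated generality. Take $R=\sigma=1$ and $w=2$. By Step~1 of Proposition~\ref{prop:mm} and the AM--GM inequality, every member of the class is $L^{-L}$-Lipschitz in $z$. The sample mean then has risk at most $1/n+4L^{-2L}$. At $n=L^3$ this is $O(1/n)$, against the asserted $\Omega(L/n)$.

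\paragraph{Limitations and future work.} (i) The ridge is deterministic. A ridge selected from the labels makes the estimator nonlinear and is not covered. (ii) Rotation averaging needs the uniform design. (iii) We have not optimized $\alpha(D)$, which enters the threshold on $\epsilon$. Gaussian noise is inessential: Section~\ref{sec:gap} uses only its mean and variance, and Section~\ref{sec:minimax} only a sub-Gaussian bound with parameter $O(R)$.

\section{Conclusion}

The gap inequality of Ganguli and Constantinescu holds at every admissible target once $\epsilon$ is below an explicit threshold. Its proof needs only rounding, rotation averaging and elementary inequalities. At fixed accuracy, tuned NTK regression on the sawtooth remains exponentially sub-optimal, by a factor of $2^L$ up to powers of $L$.

\appendix
\section*{Supplementary Material}

\section{The NTK Spectrum}\label{app:spec}

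We verify \eqref{eq:eig}, a known fact \cite{basri,bm,bb}, for the NTK with a bias in its first layer. The main text applies equally to any other bias convention that satisfies \eqref{eq:eig}.

The arc-cosine kernels are $\kappa_0(x)=\frac12+\frac1\pi\arcsin x$ and $\kappa_1(x)=\frac1\pi+\int_0^x\kappa_0$. As a function of the angle $t\in[-\pi,\pi]$, the kernel $\Theta^{(D)}$ is given by $\Sigma^{(1)}=\cos t$, $\Theta^{(1)}=1+\cos t$ and
\[
\Sigma^{(\ell)}=\kappa_1(\Sigma^{(\ell-1)}),\qquad
\Theta^{(\ell)}=\Theta^{(\ell-1)}\kappa_0(\Sigma^{(\ell-1)})+\Sigma^{(\ell)} .
\]

\paragraph{Lower bound.} The Taylor coefficients of $\kappa_0-\frac12$ and $\kappa_1$ are nonnegative and summable. Nonnegativity of Fourier coefficients is preserved by sums, products and uniform limits. So the Fourier coefficients of $\Theta^{(\ell)}$ are at least half those of $\Theta^{(\ell-1)}$, and those of $\Theta^{(2)}$ are at least those of $(1+\cos t)(1-|t|/\pi)$. The coefficients $d_j$ of $1-|t|/\pi$ are nonnegative, and equal $2/(\pi j)^2$ for odd $j$. Hence
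\[
\mu_j\ge2^{2-D}\big(d_j+\tfrac12d_{j-1}+\tfrac12d_{j+1}\big)\gtrsim2^{-D}/\max(1,j^2).
\]

\paragraph{Upper bound.} On $[0,\pi]$, the function $\kappa_1(\cos t)=((\pi-t)\cos t+\sin t)/\pi$ decreases strictly from $1$ to $0$ and equals $1-t^2/2+O(t^3)$. It can therefore be written as $1-2t^2q(t)$ with $q$ smooth and positive. So it equals $\cos\phi(t)$ for the smooth map $\phi(t)=2\arcsin(t\sqrt{q(t)})\in[0,\pi/2]$. It follows that $\Sigma^{(\ell)}=\cos\phi^{\circ(\ell-1)}$ and $\kappa_0(\Sigma^{(\ell)})=1-\phi^{\circ(\ell-1)}/\pi$ are smooth on $[0,\pi]$, and hence so is $\Theta^{(D)}$. Two integrations by parts give
\[
\mu_j=\frac1\pi\int_0^\pi\Theta^{(D)}(t)\cos(jt)\,dt=O_D(j^{-2}).
\]
Rescaling the kernel yields \eqref{eq:eig}.\hfill$\square$

\section{The Risk of Tuned Kernel Regression}\label{app:upper}

We prove Lemma~\ref{lem:upper}. Write $\|u\|_\lambda^2=\|u\|^2+\lambda\|u\|_\Hc^2=\sum_j(1+t_j)|\hat u(j)|^2$.

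\paragraph{Step 1: comparing norms.} Cut the circle into $N$ equal arcs. Call the design \emph{good} if each arc holds at least $n/(2N)$ points. For $\theta$ and $\theta_i$ in the same arc $I$,
\[
|u(\theta)|^2\le2|u(\theta_i)|^2+\frac{8\pi^2}{N}\|u'1_I\|^2 .
\]
For a good design, average over $\theta_i\in I$, integrate over $\theta\in I$ and sum over the arcs. This gives $\|u\|^2\le4\|u\|_n^2+8\pi^2\lambda\|u\|_\Hc^2$. For any design, $\|u\|\le\|u\|_\Hc$. Thus
\begin{equation}\label{eq:gamma}
\|u\|_\lambda^2\le\gamma\,\big(\|u\|_n^2+\lambda\|u\|_\Hc^2\big)\qquad(u\in\Hc),
\end{equation}
with $\gamma=80$ for a good design and $\gamma=2N^2$ otherwise. The Chernoff bound $\Pr(X<\frac12\E X)\le e^{-\E X/8}$ for binomial $X$ gives
\[
\E\gamma^2\le6400+4N^5e^{-n/(8N)}\le6404 .
\]

\paragraph{Step 2: the error.} Let $u=f^\star-\tilde f$ and $\zeta_j=\langle\xi,e_j\rangle_n$. Taking $v=u$ in \eqref{eq:normal},
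\[
\|u\|_n^2+\lambda\|u\|_\Hc^2=\lambda\langle f^\star,u\rangle_\Hc-\langle\xi,u\rangle_n=\sum_j\big(t_j\hat f^\star(j)-\zeta_j\big)\overline{\hat u(j)} .
\]
By \eqref{eq:gamma} and Cauchy--Schwarz,
\[
\|u\|^2\le\|u\|_\lambda^2\le\gamma^2\sum_j\frac{|t_j\hat f^\star(j)-\zeta_j|^2}{1+t_j}.
\]
Given the design, $\gamma$ is fixed and $\zeta_j$ has mean zero and variance $\sigma^2/n$. Therefore
\[
\E\|u\|^2\le6404\sum_j\frac{t_j^2|\hat f^\star(j)|^2+\sigma^2/n}{1+t_j}.
\]
Finally, $t_j^2/(1+t_j)\le\min(t_j,t_j^2)$, and $t_j\ge\lambda j^2$ gives $\sum_j(1+t_j)^{-1}\le1+\pi\lambda^{-1/2}\le5N$.\hfill$\square$

\end{document}
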